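\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\boldsymbol E}
\newcommand{\PP}{\mathsf P}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}

\title{\bf Optimal lifetime of phase-cohesiveness of fast-sampled Kuramoto
oscillators in frequency-dependent trees with hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the time for which discrete-time Kuramoto oscillators on a
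tree stay phase-cohesive when the coupling of each oscillator is proportional
to its own noisy frequency. The noise has a positive continuous density. No
coupling strength gives a mean lifetime above $e^{C/\tau}$ steps, where
$\tau\le1$ is the sampling period. At a fixed cohesiveness angle $\gamma$, the
known sufficient condition for recurrence forces the lifetime to be at most
polynomial in $1/\tau$. For identical oscillators with mean frequency
$\omega>0$, variance $\sigma^2$ and finite exponential moments, the best
constant $C$, as $\tau\to0$ and then the maximum degree $\Delta\to\infty$, is
\[
(1+o(1))\,\sin\frac\gamma2\,
\sqrt{\frac{2\omega\rho}{\sigma^2}\,\frac{\log\Delta}{\Delta}},
\]
whatever the size and shape of the tree. Here $\rho$ is the Cram\'er--Lundberg
coefficient of the frequency. The optimum is attained by a weak coupling, of
order $\sqrt{\log\Delta/\Delta}$. The upper bound extends to non-identical
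oscillators. In contrast, an undirected tree with Gaussian noise can reach a
lifetime of $e^{\Theta(1/\tau^2)}$.
\end{abstract}

\section{Introduction}\label{sec:int}
A network of Kuramoto oscillators \cite{kuramoto} is phase-cohesive when the
phases of all neighbors differ by at most a given angle. In the deterministic
theory, this property is usually secured by a large enough coupling strength
$\kappa$ \cite{dorfler}. This is also the case on trees where the coupling of
each oscillator is weighted by its frequency \cite{cdc}, a weighting that arises
in models of explosive synchronization \cite{zhang}.

Jafarian, Mamduhi and Johansson \cite{source} introduced a discrete-time version
of the frequency-dependent network in which the frequencies, and with them the
edge weights, are random and may be negative. They gave conditions on $\kappa$
and on the sampling period $\tau$ for the cohesive set to be recurrent. Their
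later work \cite{tac} treats undirected graphs with random edge weights and
general odd couplings, and also addresses mean return times. These results
concern returns to the cohesive set. They leave open how long the network stays
there.

Escape from synchrony has been studied through large deviations \cite{fw},
mainly for additive noise. Transitions between locked states are analyzed in
\cite{deville}, and rates of phase slips for Gaussian, non-Gaussian and
heterogeneous noise in \cite{hindes18,hindes19,hindes23}. Multiplicative noise
is considered in \cite{zuparic}, where it acts separately on each Laplacian mode
of the linearized network, so that the passage problems are scalar. The closest
work in spirit is \cite{kori}. For a different phase model with additive noise,
it shows by simulations and scaling arguments that strong coupling makes nodes
of high degree slip, while weak coupling fails to hold nodes of low degree.

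Our contribution is to determine how far the recurrence in \cite{source} can be
strengthened to a guarantee on the lifetime of cohesiveness. We first prove an
upper bound that holds for all $\kappa>0$ and $\tau\le1$. At a fixed angle, it
makes the lifetime at most polynomial in $1/\tau$ under the coupling condition
of \cite{source}. We then assume finite exponential moments, with mean
frequencies and variances in a fixed positive range, and study the exponential
rate of the lifetime as $\tau\to0$. On trees of large maximum degree $\Delta$,
two escape routes decide this rate. One stretches a single edge, at a cost
proportional to $\kappa$. In the other, the frequency of a hub has a negative
average for a short time, so that its neighbors repel it. This has a cost
proportional to $\log(\kappa\Delta)/(\kappa\Delta)$. The two costs give a
ceiling of order $\sqrt{\log\Delta/\Delta}$ for every coupling. For identical
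oscillators, we show that the ceiling is asymptotically attained on every tree,
including its constant.

The main step is to exclude all cheaper routes, uniformly in the tree. A hub can
store a large energy while each of its edges stays short, and one must show that
this energy cannot be concentrated on one edge. We do so by comparing the
network with an additive-noise network driven by the same disturbances.

We are not aware of an earlier determination of the lifetime exponent or of the
optimal coupling for this model. Several of our tools are classical. Exponential
tilting, exponential Lyapunov functions and escape along a reversed gradient
flow belong to Freidlin--Wentzell theory \cite{fw,kifer}. The coefficient $\rho$
comes from ruin theory \cite{ruin} and plays the part of Kesten's exponent for
random linear recursions \cite{kesten}. We also use the Moreau envelope
\cite{moreau}.

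Section \ref{sec:pre} contains the model and the problem. Section \ref{sec:con}
treats the frequency-dependent network and Section \ref{sec:comp} the undirected
one. Examples are given in Section \ref{sec:ex}, and conclusions in
Section \ref{sec:cl}.

\smallskip
\noindent{\bf Notation:} We write $\PP$ for probability, $\E$ for expectation,
$\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. A
superscript $+$ marks the value at the next time step. The letters $c,C$ denote
positive constants that may change from line to line.

\section{Preliminaries and Problem Statement}\label{sec:pre}
We collect the facts about the graph and the noise that are used below, and then
define the lifetime.

\smallskip
\noindent{\bf Graph theory preliminaries:} Let $G$ be a tree with $n\ge2$ nodes,
incidence matrix $B$ and maximum degree $\Delta$. The set of neighbors of $i$ is
$\mathcal N_i$. The edge Laplacian $B^TB$ is positive definite, with extreme
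eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. States that differ by a
common rotation are identified. On a tree, the relative phases
$\theta_e=(B^T\theta)_e$ are then free coordinates. Fix $\gamma\in(0,\pi/2)$.
The cohesive set is the compact convex set
\[
S=S(\gamma)=\{\theta:\ |\theta_e|\le\gamma\text{ for every edge }e\}.
\]
Put $U_0(\theta)=\sum_e(1-\cos\theta_e)$ and $s=\nabla U_0=B\sin(B^T\theta)$.
On $S$, the function $U_0$ is convex and
\begin{equation}\label{eq:pl}
\|s\|^2\ge\lambda_{\min}\sum_e\sin^2\theta_e\ge\lambda_{\min}U_0 .
\end{equation}

\noindent{\bf Stochastic processes:} The frequency of oscillator $i$ at step $k$
is $w_i(k)=\omega_i+\sigma_i\xi_i(k)$, with $\sigma_i>0$.

\begin{assumption}\label{a1}
The $\xi_i(k)$ are independent copies of a variable $\xi$ with mean zero,
variance one and a continuous density that is positive on $\R$.
\end{assumption}

\begin{assumption}\label{a2}
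The function $\Gamma(t)=\log\E[e^{t\xi}]$ is finite on $\R$, and
$\omega_i,\sigma_i\in[1/K,K]$ for a fixed $K\ge1$.
\end{assumption}

Assumption \ref{a1} holds throughout. Under Assumption \ref{a2}, the function
$\Lambda_i(t)=\omega_it+\Gamma(\sigma_it)$ is strictly convex and $\Lambda_i'$
maps $\R$ onto $\R$. The \emph{Cram\'er--Lundberg coefficient} is the unique
$\rho_i>0$ with
\[
\Lambda_i(-\rho_i)=0,\qquad\text{that is,}\qquad \E[e^{-\rho_iw_i}]=1 .
\]
Let $m_i=-\Lambda_i'(-\rho_i)>0$. Both $\rho_i$ and $m_i$ are continuous in
$(\omega_i,\sigma_i)$, so they are bounded above and away from zero. The
Legendre transform $\Lambda_i^*$ satisfies
\begin{equation}\label{eq:legendre}
\Lambda_i^*(-m_i)=\rho_im_i,\qquad
\Lambda_i^*(\omega_i+u)=(1+O(|u|))\frac{u^2}{2\sigma_i^2}\quad(u\to0).
\end{equation}

\subsection{Problem statement}
The network of \cite{source} is the Markov chain
\begin{equation}\label{eq:model}
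\theta_i(k+1)=\theta_i(k)+\tau w_i(k)f_i(\theta(k))\pmod{2\pi},\qquad
f_i(\theta)=1-\kappa\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j).
\end{equation}

\begin{definition}
Let $T=\min\{k:\theta(k)\notin S\}$. The \emph{lifetime} of phase-cohesiveness
is
\[
\T(\kappa,\tau)=\sup_{\theta\in S}\E[T\mid\theta(0)=\theta].
\]
We denote by $I_-(\kappa)$ and $I_+(\kappa)$ the lower and upper limits of
$\tau\log\T(\kappa,\tau)$ as $\tau\to0$. The corresponding limits of
$\tau\log\sup_{\kappa>0}\T(\kappa,\tau)$ are $I_-^*$ and $I_+^*$.
\end{definition}

Thus $I_\pm^*$ allow both the coupling and the initial state to be tuned to the
sampling period.

\smallskip
\noindent{\bf Problem.} Let $W=\operatorname{diag}(w_1,\dots,w_n)$. Theorem 1 of
\cite{source} assumes that $\bar\lambda=\E[\lambda_{\min}(B^TWB)]$ is positive,
and its coupling condition implies
\begin{equation}\label{eq:source}
\kappa\tau>\frac{\pi(1-\sin\gamma)}{2\bar\lambda\sin^2\gamma}.
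\end{equation}
We ask what lifetime is compatible with \eqref{eq:source}, what the largest
lifetime over all couplings is, and which coupling attains it.

\section{Lifetime of phase cohesiveness: Bidirectional asymmetric network}
\label{sec:con}
We begin with a bound that needs only Assumption \ref{a1}. We then find the
exponent at a given coupling, and finally optimize it.

\subsection{A bound for all couplings and sampling periods}

\begin{theorem}\label{th:all}
There is a constant $C$, depending on $G$, $\gamma$ and the laws of the $w_i$,
such that for all $\kappa>0$ and $0<\tau\le1$,
\begin{equation}\label{eq:all}
\log\T(\kappa,\tau)\le C\,\frac{\log(1+\kappa)}{\log(1+\kappa\tau)}
\le\frac C\tau .
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof have the same dependence as in the statement. Let
$R=\sqrt{U_0}$, so that $R\le\sqrt n$ on $S$. For each $\theta\in S$ we specify
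an event for the next step that has probability at least $c$.

\emph{Case 1: $\tau|f_i|\ge1/4$ for some $i$.} Condition on the other
frequencies. As $w_i$ runs through $[0,8\pi]$, the phase $\theta_i^+$ makes at
least one full turn at constant speed. At least a quarter of these values put it
further than $\gamma$ from a given neighbor. So the chain exits with probability
at least $c$.

In the remaining cases $\tau|f_i|<1/4$ for all $i$, and we only use values
$|w_i|\le4$. Each relative phase then changes by less than $2<2\pi-2\gamma$.
Hence membership of $\theta^+$ in $S$ can be tested without reducing modulo
$2\pi$.

\emph{Case 2: $R<\tau/2$.} Since $\sum_if_i=n$, some $f_i$ is at least one. Fix
an edge $e$ at $i$. Given the other frequencies, the values of $w_i$ with
$|\theta_e^+|<\tau$ form an interval of length at most $2$. So with probability
at least $c$, either the chain exits or $R^+\ge\sqrt{1-\cos\tau}\ge\tau/2$.

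\emph{Case 3: $R\ge\tau/2$.} Require $w_i\in[-2,-1]$ if $s_i\ge0$, and
$w_i\in[-4,-3]$ otherwise. Since $\sum_is_i=0$,
\[
\langle s,\theta^+-\theta\rangle
=\tau\sum_i(w_i+\tfrac52)s_i-\kappa\tau\sum_iw_is_i^2
\ge\tfrac\tau2\|s\|+\kappa\tau\|s\|^2 .
\]
If $\theta^+\in S$, convexity and \eqref{eq:pl} give
$(R^+)^2\ge R^2+c\tau R+c\kappa\tau R^2$. As $R\ge\tau/2$, this also gives
$R^+\ge R+c\tau$. Therefore $Z=1+\kappa R+\kappa^2R^2$ satisfies
$Z^+\ge(1+c\kappa\tau)Z$.

In a run of these events, Case 2 occurs at most once. On $S$ we have
$1\le Z\le(1+\kappa\sqrt n)^2$. Thus a run of length
\[
N=2+\left\lfloor\frac{2\log(1+\kappa\sqrt n)}{\log(1+c\kappa\tau)}\right\rfloor
\le C\frac{\log(1+\kappa)}{\log(1+\kappa\tau)}
\]
forces an exit. The Markov property gives $\T\le Nc^{-N}$. The second inequality
in \eqref{eq:all} follows from $\log(1+\kappa\tau)\ge\tau\log(1+\kappa)$.
\end{proof}

\begin{corollary}\label{co:poly}
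Fix $G$, $\gamma$ and laws with $\bar\lambda>0$. There is a constant $C$ such
that $\T(\kappa,\tau)\le C\tau^{-C}$ whenever $\tau\le1$ and \eqref{eq:source}
holds.
\end{corollary}

\begin{proof}
Insert $\log(1+\kappa)\le\log(1+\kappa\tau)+\log(1/\tau)$ in \eqref{eq:all}.
\end{proof}

\subsection{The exponent at a given coupling}
Assumption \ref{a2} holds for the rest of Section \ref{sec:con}. We need two
standard estimates, which we prove in the form used here. In both of them the
network is fixed.

\begin{lemma}\label{le:lyap}
Let $X(k+1)=X(k)+\tau F(X(k),\xi(k))$ be a chain in a Euclidean space, where
$\xi(k)=(\xi_i(k))_i$ and $F$ is continuous and affine in its second argument.
Put
\[
H(x,q)=\log\E\big[e^{\langle q,F(x,\xi(0))\rangle}\big].
\]
Let $\K$ be compact, $x^*\in\K$, and let $V$ be a $C^1$ function with
$V(x^*)=0$ and $V\ge A>0$ on $\partial\K$. Suppose that $H(x,\nabla V(x))<0$ on
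$\K\setminus\{x^*\}$. Then, for every $A'<A$, the probability that the chain
started at $x^*$ leaves $\K$ within $e^{A'/\tau}$ steps tends to zero as
$\tau\to0$.
\end{lemma}

\begin{proof}
Let $\tilde V$ equal $\min(V,A)$ on $\K$ and $A$ elsewhere. This function is
Lipschitz. Fix $\varepsilon\in(0,A/2)$. The compact set
$\{x\in\K:\varepsilon\le V\le A-\varepsilon\}$ avoids $x^*$ and $\partial\K$.
Uniformly on this set, $(\tilde V(x+\tau F)-\tilde V(x))/\tau$ tends to
$\langle\nabla V,F\rangle$ for each value of $\xi(0)$. On all of $\K$, this
quotient is bounded in absolute value by $C(1+\|\xi(0)\|)$.

By dominated convergence, $e^{\tilde V/\tau}$ has nonpositive drift on that set
for small $\tau$. Where $\tilde V<\varepsilon$, its drift is at most
$Ce^{\varepsilon/\tau}$. Stop the chain when $\tilde V$ first exceeds
$A-\varepsilon$, which is no later than the exit. By Markov's inequality, the
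probability of stopping within $N$ steps is at most
$(1+CNe^{\varepsilon/\tau})e^{-(A-\varepsilon)/\tau}$. Choose
$2\varepsilon<A-A'$.
\end{proof}

A \emph{control} is a bounded piecewise continuous function $v(t)\in\R^n$ on a
finite interval. It steers the system $\dot\theta_i=v_if_i(\theta)$ at the
\emph{cost} $\sum_i\int\Lambda_i^*(v_i)\,dt$. The \emph{nominal flow},
$v_i=\omega_i$, has cost zero. For $\kappa\ge0$, let $\A(\kappa)$ be the infimum
of the numbers $A$ such that every state of $S$ can be steered out of $S$ at
cost at most $A$.

\begin{lemma}\label{le:tilt}
If $\tau_j\to0$ and $\kappa_j\to\kappa\in[0,\infty)$, then
$\limsup_j\tau_j\log\T(\kappa_j,\tau_j)\le\A(\kappa)$.
\end{lemma}

\begin{proof}
Let $A>\A(\kappa)$. A control that steers a state out of the closed set $S$ does
so on a compact neighborhood of that state. Hence finitely many controls of cost
less than $A$ suffice for all of $S$. Take one of them, of duration $\bar t$.
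Put $N=\lfloor\bar t/\tau\rfloor$, and define $t_{ik}$ by
$\Lambda_i'(t_{ik})=v_i(k\tau)$. Let $\tilde\PP$ have the density
\[
Z=\exp\sum_{k<N}\sum_i\big(t_{ik}w_i(k)-\Lambda_i(t_{ik})\big)
\]
with respect to $\PP$. Under $\tilde\PP$, the $w_i(k)$ are independent, with
means $v_i(k\tau)$ and bounded variances. So $\tau\log Z$ converges in
probability to the cost.

The martingales $\tau\sum_k(w_i(k)-v_i(k\tau))f_i(\theta(k))$ have variance
$O(\tau)$. By the inequalities of Doob and Gronwall, the chain converges in
$\tilde\PP$-probability to the controlled trajectory, uniformly in the initial
state. Thus eventually $\tilde\PP(T\le N,\ Z\le e^{A/\tau})\ge\frac12$ on the
neighborhood, and so $\PP(T\le N)\ge\frac12e^{-A/\tau}$. The Markov property
gives $\T\le C\tau^{-1}e^{A/\tau}$.
\end{proof}

We now introduce the quantities that appear in the exponent. Let
$\Omega=n/\sum_i\omega_i^{-1}$ and $a_i=\Omega/\omega_i$. A \emph{locked state}
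is a state $\theta^*\in S$ with $f(\theta^*)=a$. It rotates with speed $\Omega$
under the nominal flow. There is at most one, since $B$ is injective and the sine
is increasing on $[-\gamma,\gamma]$. When it exists, put
\begin{gather*}
U_e(y)=\int_{\theta_e^*}^{y}(\sin t-\sin\theta_e^*)\,dt,\qquad
h=\min_e\min\{U_e(\gamma),U_e(-\gamma)\},\\
D_i=\sum_{e\ni i}\cos\theta_e^*,\qquad D=\max_i\frac{D_i}{\rho_i},\qquad
J=\frac{\log(1+\kappa\Delta)}{\kappa D}.
\end{gather*}
Let $r_-$ and $r_+$ be the smallest and the largest of the numbers
$r_i=2\omega_i/(\sigma_ia_i)^2$.

For the rest of this section, constants depend only on $\gamma$, $K$, the law of
$\xi$, and on $\gamma_0$ and $\eta$ where these occur. The symbol $o(1)$ refers
to $\Delta\to\infty$. It is uniform in the tree (including $n$), in the
$\omega_i$ and $\sigma_i$, and in $\kappa$. In particular, $c\le a_i,r_i\le C$
and $c\Delta\le D\le C\Delta$.

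\begin{theorem}\label{th:curve}
Fix $\gamma_0<\gamma$. Suppose that Assumptions \ref{a1} and \ref{a2} hold and
that there is a locked state in $S(\gamma_0)$. Then
\begin{equation}\label{eq:curve}
(1-o(1))\min\{r_-\kappa h,\,J\}\le I_-(\kappa)\le I_+(\kappa)
\le(1+o(1))\min\{r_+\kappa h,\,J\}.
\end{equation}
\end{theorem}

To prepare the proof, put $p(\theta)=(a-f(\theta))/\kappa$. Then $\sum_ip_i=0$,
and \eqref{eq:model} becomes
\begin{equation}\label{eq:theta}
\theta_i^+=\theta_i+\tau\big[\Omega-\kappa\omega_ip_i(\theta)
+\sigma_i\xi_i\,(a_i-\kappa p_i(\theta))\big].
\end{equation}
If there is a locked state, then $p=\nabla U$ for the energy
$U(\theta)=\sum_eU_e(\theta_e)$. We extend $U$ and $p$ from $S$ to
$\R^n/\R\mathbf 1$ by continuing the sine along its tangents at $\pm\gamma$. The
extended $U$ is strongly convex, with
\begin{equation}\label{eq:convex}
U_e(y)\ge\tfrac12(\cos\gamma)(y-\theta_e^*)^2,\qquad\{U\le h\}\subset S .
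\end{equation}
We always have $h\le1$, and $h\ge c$ if $\theta^*\in S(\gamma_0)$.

The next lemma gives the two escape routes. It does not require
$\theta^*\in S(\gamma_0)$.

\begin{lemma}\label{le:routes}
If $\kappa=0$ or there is no locked state, then $\A(\kappa)=0$. Otherwise:
\begin{enumerate}
\item[(a)] $\A(\kappa)\le(1+o(1))\,r_+\kappa h$ for $\kappa\le\Delta^{-1/4}$;
\item[(b)] $\A(\kappa)\le(1+o(1))\,J$ for $\kappa\ge\Delta^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\kappa=0$, take neighbors with $\omega_i\ge\omega_j$, set $v_i=\omega_i+u$
and keep the other nodes nominal. The exit takes time $O(1/u)$ and costs $O(u)$,
and we let $u\downarrow0$.

If $\kappa>0$, the function $U_0(\theta)-\langle\mathbf 1-a,\theta\rangle/\kappa$
is rotation invariant and has gradient $p$ on $S$. Along the nominal flow it
decreases at the rate $\kappa\sum_i\omega_ip_i^2$. So this flow either leaves $S$
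or converges to a locked state. This settles the case without a locked state.

All entries of $f(\theta^*)$ are positive. Two states near $\theta^*$ can
therefore be joined in unit time, along a segment in the frame rotating with
speed $\Omega$, at a cost that vanishes as they approach $\theta^*$. It is thus
enough to steer $\theta^*$, or states arbitrarily close to it, out of $S$.

(a) Change the relative phase on the edge attaining $h$ to the corresponding
value $\pm\gamma$, and keep the other edges as in $\theta^*$. The resulting
state $y$ has $U(y)=h$ and $\|p(y)\|\le C$. By \eqref{eq:convex}, the nominal
flow from $y$ stays in $S$, so it tends to $\theta^*$. Convexity of $U$ makes
$\sum_i\omega_ip_i^2$ nonincreasing along this flow. Hence $|p_i|\le C$ and
$f_i=a_i(1+O(\kappa))$ on it.

The control $v_i=\omega_i+2\kappa\omega_ip_i/f_i$ gives
$\dot\theta_i=\Omega+\kappa\omega_ip_i$, so it runs through this trajectory
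backwards. By \eqref{eq:legendre}, its cost is at most
\[
(1+O(\kappa))\,\kappa\int\sum_ir_i\,\kappa\omega_ip_i^2\,dt
\le(1+O(\kappa))\,r_+\kappa h .
\]
The state $y$ lies on $\partial S$ and all $f_i(y)$ are positive. Leaving $S$
from $y$ therefore has arbitrarily small cost.

(b) Label a node attaining $D$ as node $1$. Then $D_1=\rho_1D\ge c\Delta$. Start
at $\theta^*$ and use $v_1=-m_1$, and $v_j=\omega_j$ for $j\ne1$. This costs
$\rho_1m_1$ per unit time. The lags $\ell_j=\theta_j^*+\Omega t-\theta_j$ satisfy
\begin{gather*}
\dot\ell_1=\Omega+m_1a_1-\kappa m_1p_1,\qquad
\dot\ell_j=\kappa\omega_jp_j\quad(j\ne1),\\
p_j=\sum_{l\in\mathcal N_j}\int_0^{\ell_l-\ell_j}
\cos(\theta_j^*-\theta_l^*+u)\,du\quad(\text{all }j).
\end{gather*}
As long as $\theta\in S$, these cosines lie in $[\cos\gamma,1]$. Let
$Y=\ell_1-\max_{j\ne1}\ell_j$, and suppose that $Y\ge0$. At a node $j$ attaining
the maximum, only the term $l=1$ can be positive, so $p_j\le Y$. At node $1$, we
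have $-p_1\ge Y\max\{D_1-\Delta Y/2,\ D_1\cos\gamma\}$. Hence, almost everywhere,
\[
\dot Y\ge\Omega+\kappa Y\big[m_1\max\{D_1-\Delta Y/2,\ D_1\cos\gamma\}-K\big].
\]

Fix $\eta\in(0,1)$. For large $\Delta$, the bracket is at least $c\Delta$. It is
at least $(1-\eta)m_1D_1$ when $Y\le Y_0$, where $Y_0=Y_0(\eta)>0$ is a small
constant. Since $Y(0)=0$ and its initial right derivative is positive, $Y$
increases until the exit. Inside $S$ we have $Y\le2\gamma$. The exit time is
therefore at most
\[
\int_0^{Y_0}\frac{dY}{\Omega+(1-\eta)\kappa m_1D_1Y}
+\int_{Y_0}^{2\gamma}\frac{dY}{c\kappa\Delta Y}
\le\frac{\log(1+\kappa\Delta)+C}{(1-\eta)\kappa m_1D_1}.
\]
Multiply by $\rho_1m_1$. As $\kappa\Delta\ge\sqrt\Delta\to\infty$ and $\eta$ is
arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:curve}]
The upper bound follows from Lemmas \ref{le:tilt} and \ref{le:routes}. Indeed,
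both (a) and (b) apply when $\Delta^{-1/2}\le\kappa\le\Delta^{-1/4}$. For large
$\Delta$, we have $r_+\kappa h\le C\Delta^{-1/2}\le J$ below this range, and
$J\le C\Delta^{-3/4}\log\Delta\le r_+\kappa h$ above it.

For the lower bound, fix $\eta\in(0,1/2)$, put $A_0=\min\{r_-\kappa h,J\}$, and
let $\Delta$ be large.

\smallskip
\emph{Step 1: a comparison network.} Consider \eqref{eq:theta} on
$\R^n/\R\mathbf 1$ with the extended $p$. It agrees with \eqref{eq:model} while
it remains in $S$. With the same noise, define
\begin{equation}\label{eq:phi}
\phi_i^+=\phi_i+\tau\big[\Omega-\kappa\omega_ip_i(\phi)+\sigma_ia_i\xi_i\big].
\end{equation}
We will apply Lemma \ref{le:lyap} to the pair $(\theta,\phi)$ with
$x^*=(\theta^*,\theta^*)$. We abbreviate $H(x,\nabla V(x))$ to $H[V]$. Set
\[
Q(z)=\min_{t\in\R}\sum_i\frac{(z_i-t)^2}{2\omega_i},\qquad
\hat U(\phi)=\min_\psi\Big\{U(\psi)+\frac1\delta Q(\phi-\psi)\Big\},
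\]
where $\delta>0$ is chosen below. If $t$ is the minimizer in $Q$, then
$\partial_iQ=(z_i-t)/\omega_i$. Hence $|z_e|$ and $|\partial_iQ(z)|$ are at most
$C\sqrt{Q(z)}$. The Moreau envelope $\hat U$ of the convex function $U$ is $C^1$
\cite{moreau}. Its unique minimizer $\psi=\psi(\phi)$ satisfies
\begin{equation}\label{eq:prox}
\nabla\hat U(\phi)=p(\psi)=\delta^{-1}\nabla Q(\phi-\psi),\qquad
\phi_i-\psi_i=\delta\omega_ip_i(\psi)\ \text{ up to a rotation}.
\end{equation}

Put $M=\max\{\kappa\Delta,\sqrt\Delta\}$, $u_0=\Delta M^{\eta-2}$ and
$u_1=\Delta M^{-\eta}$. Define the compact set
\[
\K=\{(\theta,\phi):\ U(\theta)\le u_1,\quad Q(\theta-\phi)\le\delta,\quad
\hat U(\phi)\le(1-\eta)h\}.
\]
On $\K$ we have $U(\psi)\le(1-\eta)h$. Each $U_e$ is $2$-Lipschitz on
$[-\gamma,\gamma]$, so $|\psi_e|\le\gamma-\eta h/2$. We also have
$Q(\phi-\psi)\le\delta$, so $|\theta_e-\psi_e|\le C\sqrt\delta$. Since $h\ge c$,
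we can fix a constant $\delta$ such that $\theta\in S$ everywhere on $\K$. The
pair then leaves $\K$ no later than time $T$.

\smallskip
\emph{Step 2: the additive noise.} Let $V_1=\mu\hat U(\phi)$, where
$\mu=(1-\eta)A_0/h$. We have
\[
\mu\le C\min\Big\{\kappa,\ \frac{\log(1+\kappa\Delta)}{\kappa\Delta}\Big\}=o(1).
\]
By \eqref{eq:prox}, $|p_i(\psi)|\le C$ on $\K$. Monotonicity of $p$ gives
$\langle p(\phi)-p(\psi),\phi-\psi\rangle\ge0$. By \eqref{eq:prox}, this reads
$\sum_i\omega_ip_i(\psi)p_i(\phi)\ge\sum_i\omega_ip_i(\psi)^2$. Since
$\Gamma(t)=(1+O(|t|))t^2/2$ near zero, we obtain on $\K$
\begin{align}
H[V_1]&=-\mu\kappa\sum_i\omega_ip_i(\psi)p_i(\phi)
+\sum_i\Gamma\big(\mu\sigma_ia_ip_i(\psi)\big)\nonumber\\
&\le-\mu\sum_i\omega_ip_i(\psi)^2\Big(\kappa-(1+o(1))\frac\mu{r_i}\Big)\le0 .
\label{eq:H1}
\end{align}
The last inequality uses $\mu\le(1-\eta)r_-\kappa$.

\smallskip
\emph{Step 3: a gradient bound.} Let $\theta\in S$ and
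$d_e=|\theta_e-\theta_e^*|$. Then
\[
(\sin\theta_e-\sin\theta_e^*)^2
=2\int_{\theta_e^*}^{\theta_e}(\sin t-\sin\theta_e^*)\cos t\,dt
\le2(\cos\theta_e^*+d_e)\,U_e(\theta_e).
\]
By the Cauchy--Schwarz inequality,
$p_i(\theta)^2\le2U(\theta)\big(D_i+\sum_{e\ni i}d_e\big)$. The same inequality
and \eqref{eq:convex} give $\sum_{e\ni i}d_e\le C\sqrt{\Delta U(\theta)}$. On
$\K$, this is at most $C\Delta M^{-\eta/2}=o(1)\Delta$. Since $D_i\le\rho_iD$
and $\rho_iD\ge c\Delta$,
\begin{equation}\label{eq:grad}
p_i(\theta)^2\le\frac{2\rho_iD}{1-\eta}\,U(\theta)\qquad\text{on }\K .
\end{equation}

\smallskip
\emph{Step 4: the multiplicative noise.} Let
$V_2=g(U(\theta))+b\,Q(\theta-\phi)$, where
\[
\beta=\frac{\kappa\Delta^2}{M^2D},\qquad
g(u)=(1-\eta)^3\,\frac\beta2\,\log\Big(1+\frac u{u_0}\Big),\qquad
b=\frac{\beta\log M}\delta .
\]
The number $\beta$ is of order $\kappa\Delta/M^2$, and $u_0\le u_1$. So, writing
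$g'=g'(U(\theta))$, we have on $\K$
\begin{equation}\label{eq:sizes}
c\kappa M^{\eta-2}\le g'\le C\kappa M^{-\eta},\qquad b\le C\frac{\log M}M .
\end{equation}
Define
\[
\alpha_i=\kappa g'p_i(\theta)^2,\qquad
\zeta_i=p_i(\theta)\big(g'a_i-b\kappa\,\partial_iQ(\theta-\phi)\big).
\]
Subtracting \eqref{eq:phi} from \eqref{eq:theta} shows that $\theta_i-\phi_i$
has the increment
$-\kappa\tau[\omega_i(p_i(\theta)-p_i(\phi))+\sigma_i\xi_ip_i(\theta)]$.
Using $\sum_ip_i=0$, we get
\begin{equation}\label{eq:H2}
H[V_2]=\sum_i\big[\Gamma\big(\sigma_i(\zeta_i-\alpha_i)\big)-\omega_i\alpha_i\big]
-b\kappa\langle\theta-\phi,\,p(\theta)-p(\phi)\rangle .
\end{equation}

Since $\kappa\beta D=(\kappa\Delta/M)^2\le1$, inequality \eqref{eq:grad} gives
$\alpha_i\le(1-\eta)^2\rho_i$. From \eqref{eq:sizes},
\[
\zeta_i^2\le C\alpha_i\Big(\frac{g'}\kappa+\frac{b^2\kappa}{g'}\Big)
\le C\alpha_iM^{-\eta}\log^2M=o(1)\,\alpha_i .
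\]
The function $t\mapsto\Gamma(-\sigma_it)/t$ is strictly increasing for $t>0$ and
equals $\omega_i$ at $t=\rho_i$. The parameters range over a compact set, so
there is a constant $c_1>0$ with $\Gamma(-\sigma_it)\le(\omega_i-c_1)t$ for
$0\le t\le(1-\eta)\rho_i$. Convexity of $\Gamma$ now gives
\begin{align*}
\Gamma\big(\sigma_i(\zeta_i-\alpha_i)\big)
&\le(1-\eta)\,\Gamma\Big(\frac{-\sigma_i\alpha_i}{1-\eta}\Big)
+\eta\,\Gamma\Big(\frac{\sigma_i\zeta_i}\eta\Big)\\
&\le(\omega_i-c_1)\alpha_i+C\zeta_i^2
\le\Big(\omega_i-\frac{c_1}2\Big)\alpha_i .
\end{align*}
Both terms of \eqref{eq:H2} are therefore nonpositive. The first vanishes only
if $\theta=\theta^*$, and the second only if $\theta=\phi$. Thus $H[V_2]<0$ on
$\K\setminus\{x^*\}$.

\smallskip
\emph{Step 5: conclusion.} On $\partial\K$, one of the three constraints is an
equality. If it is the third, then $V_1=(1-\eta)^2A_0$. If it is one of the first
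two, then $V_2\ge(1-\eta)^4\beta\log M$, because $u_1/u_0=M^{2(1-\eta)}$ and
$b\delta=\beta\log M$. Moreover,
\[
\beta\log M=\begin{cases}
\dfrac{\log(\kappa\Delta)}{\kappa D}=(1-o(1))J,&\kappa\ge\Delta^{-1/2},\\[3mm]
\dfrac{\kappa\Delta\log\Delta}{2D}\ge r_-\kappa h,&\kappa<\Delta^{-1/2}.
\end{cases}
\]
Hence $\max\{V_1,V_2\}\ge(1-\eta)^5A_0$ on $\partial\K$. For small
$\varepsilon>0$, let
\[
V=\varepsilon\log\big(\tfrac12e^{V_1/\varepsilon}+\tfrac12e^{V_2/\varepsilon}\big).
\]
Then $V(x^*)=0$ and $V\ge\max\{V_1,V_2\}-\varepsilon\log2$. The gradient of $V$
is a convex combination of $\nabla V_1$ and $\nabla V_2$ with positive weights.
Since $H(x,\cdot)$ is convex, \eqref{eq:H1} and Step 4 give $H[V]<0$ on
$\K\setminus\{x^*\}$. Lemma \ref{le:lyap} yields
$I_-(\kappa)\ge(1-\eta)^5A_0-\varepsilon\log2$. Let $\varepsilon\to0$. As $\eta$
was arbitrary, the lower bound in \eqref{eq:curve} follows.
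\end{proof}

\begin{remark}
For identical oscillators, the two sides of \eqref{eq:curve} agree
asymptotically for every $\kappa$. For non-identical ones they agree as soon as
$J\le r_-\kappa h$, which holds for $\kappa\ge C\sqrt{\log\Delta/\Delta}$. By
Lemma \ref{le:lyap}, the lower bound on the time spent in $S$ from the initial
state $\theta^*$ also holds with probability tending to one.
\end{remark}

\subsection{The optimal coupling}

\begin{theorem}\label{th:opt}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $i$ be a node of degree
$\Delta$. Then
\begin{equation}\label{eq:ceiling}
I_+^*\le(1+o(1))\,\sin\frac\gamma2\,\sqrt{r_+\rho_i\,\frac{\log\Delta}\Delta}.
\end{equation}
If the oscillators are identical, with parameters $\omega,\sigma,\rho$, then
both $I_-^*$ and $I_+^*$ equal
\begin{equation}\label{eq:opt}
(1+o(1))\,\sin\frac\gamma2\,
\sqrt{\frac{2\omega\rho}{\sigma^2}\,\frac{\log\Delta}\Delta}.
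\end{equation}
In that case $I_-(\kappa_\Delta)$ also has the value \eqref{eq:opt}, where
\[
\kappa_\Delta=\frac1{2\sin(\gamma/2)}
\sqrt{\frac{\rho\sigma^2}{2\omega}\,\frac{\log\Delta}\Delta}.
\]
\end{theorem}

\begin{proof}
Choose $\tau_j\to0$ and $\kappa_j\to\kappa\in[0,\infty]$ along which
$\tau_j\log\T(\kappa_j,\tau_j)\to I_+^*$. Distinguishing the cases
$\kappa_j\tau_j\le1$ and $\kappa_j\tau_j>1$ in Theorem \ref{th:all} gives
\[
\tau_j\log\T(\kappa_j,\tau_j)\le
C_G\max\Big\{\frac{\log(1+\kappa_j)}{\kappa_j},\ \tau_j\log\frac2{\tau_j}\Big\},
\]
where $C_G$ depends on the network but not on $j$. So $I_+^*=0$ if
$\kappa=\infty$. Otherwise, Lemma \ref{le:tilt} gives $I_+^*\le\A(\kappa)$. By
Lemma \ref{le:routes}, we may assume that $\kappa>0$ and that a locked state
exists.

If $\kappa\le\Delta^{-1/2}$ or $\kappa\ge\Delta^{-1/2}\log\Delta$, Lemma
\ref{le:routes} gives $\A(\kappa)\le C\Delta^{-1/2}$. This is negligible
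compared with the right side of \eqref{eq:ceiling}.

Between these two values, both parts of the lemma apply, and
$\log(1+\kappa\Delta)=(\frac12+o(1))\log\Delta$. Multiplying the two bounds gives
\[
\A(\kappa)^2\le(1+o(1))\,\frac{r_+h\log\Delta}{2D}.
\]
For every edge $e$, evaluating $U_e$ at the endpoint $\pm\gamma$ nearest to
$\theta_e^*$ gives
\[
h\le\cos\theta_e^*-\cos\gamma\le(1-\cos\gamma)\cos\theta_e^* .
\]
Averaging over the $\Delta$ edges at $i$, we find
$h\le2\sin^2(\gamma/2)\,\rho_iD/\Delta$. This proves \eqref{eq:ceiling}.

For identical oscillators, $\theta^*=0$ is locked for every $\kappa$. We have
$r_\pm=2\omega/\sigma^2$, $h=2\sin^2(\gamma/2)$ and $D=\Delta/\rho$. At
$\kappa=\kappa_\Delta$, both $r_-\kappa h$ and $J$ have the value
\eqref{eq:opt}. Theorem \ref{th:curve} and the inequality
$I_-^*\ge I_-(\kappa_\Delta)$ finish the proof.
\end{proof}

\section{Lifetime of phase cohesiveness: Undirected network}\label{sec:comp}
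The second model in \cite{source} has the same noisy frequencies and a constant
coupling:
\begin{equation}\label{eq:und}
\theta(k+1)=\theta(k)+\tau w(k)-\kappa\tau\,s(\theta(k)).
\end{equation}
Let $\T_u(\kappa,\tau)$ be its lifetime. The next result shows that the ceiling
$e^{C/\tau}$ of Theorem \ref{th:all} is caused by the dependence of the coupling
on the frequencies. Constants in this section may depend on the network.

\begin{theorem}\label{th:und}
Let $\xi$ be Gaussian and $\sigma_+=\max_i\sigma_i$. Then
\[
\liminf_{\tau\to0}\tau^2\log\T_u\Big(\frac1{\lambda_{\max}\tau},\tau\Big)
\ge\frac{1-\cos\gamma}{\lambda_{\max}\sigma_+^2},\qquad
\limsup_{\tau\to0}\tau^2\log\sup_{\kappa>0}\T_u(\kappa,\tau)<\infty .
\]
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_{\max}$, take $\kappa\tau=1/\lambda$, and start at
$\theta=0$. The Hessian of $U_0$ is at most $\lambda$ times the identity
everywhere. With \eqref{eq:pl}, this gives for $\theta\in S$
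\[
U_0^+\le U_0-\frac{\|s\|^2}{2\lambda}+\frac{\lambda\tau^2}2\|w\|^2
\le qU_0+\frac{\lambda\tau^2}2\|w\|^2,\qquad
q=1-\frac{\lambda_{\min}}{2\lambda}.
\]
Put $Z_k=\sum_{j<k}q^j\|w(k-1-j)\|^2$. On the event $T=k$, we get
$1-\cos\gamma\le\lambda\tau^2Z_k/2$. For $0<t<1/(2\sigma_+^2)$, independence and
Jensen's inequality give
$\E[e^{tZ_k}]\le\E[e^{t\|w\|^2}]^{1/(1-q)}<\infty$. Hence, uniformly in $k$,
\[
\PP(T=k)\le\varepsilon_\tau:=
C\exp\Big(-\frac{2t(1-\cos\gamma)}{\lambda\tau^2}\Big).
\]
It follows that $\E[T]\ge1/(4\varepsilon_\tau)$. Letting
$t\uparrow1/(2\sigma_+^2)$ proves the first claim.

From any state and for any $\kappa$, the next relative phase on an edge
$\{i,j\}$ is Gaussian with variance $\tau^2(\sigma_i^2+\sigma_j^2)$. Within
distance $\pi$ of its mean, a set of length at least $\pi$ lies outside
$[-\gamma,\gamma]+2\pi\mathbb Z$. So for small $\tau$ each step exits with
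probability at least $e^{-C/\tau^2}$. This proves the second claim.
\end{proof}

\section{Examples}\label{sec:ex}
We evaluate the results in three cases.

\emph{Identical Gaussian oscillators.} Here $\rho=2\omega/\sigma^2$, and Theorem
\ref{th:curve} gives, on every tree,
\[
I_\pm(\kappa)=(1+o(1))\frac{2\omega}{\sigma^2}
\min\Big\{\kappa(1-\cos\gamma),\ \frac{\log(1+\kappa\Delta)}{\kappa\Delta}\Big\}.
\]
The coupling $\kappa_\Delta=\sqrt{\log\Delta/\Delta}\,/(2\sin(\gamma/2))$ depends
on neither $\omega$ nor $\sigma$. Attaching an arbitrarily long path to a leaf of
a star sends $\lambda_{\min}$ to zero, but does not change the leading term of
the exponent.

\emph{A star with a distinct hub.} Let the leaves be identical, with mean
frequency $\omega$, and let the hub, node $1$, have other parameters. Then
$\Omega=\omega(1+O(1/\Delta))$, and the locked state has
$|\sin\theta_e^*|=O(1/(\kappa\Delta))$. For
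$\kappa\ge C\sqrt{\log\Delta/\Delta}$, we obtain
$I_\pm(\kappa)=(1+o(1))\rho_1\log(\kappa\Delta)/(\kappa\Delta)$. The leading term
depends only on the law of the hub, and it decreases with $\kappa$.

\emph{Rare negative frequencies.} From $\E[e^{-\rho w}]=1$ we get
$\rho\le R^{-1}\log(1/\PP(w\le-R))$ for all $R>0$. Mix a Gaussian frequency with
a Gaussian component of weight $R^{-3}$, mean $-R$ and variance one. This changes
the mean and the variance by $O(1/R)$, but makes $\rho=O(\log R/R)$. So the
constant in \eqref{eq:opt} can be made arbitrarily small while the first two
moments are almost unchanged.

\section{Conclusions}\label{sec:cl}
For noise with a positive continuous density, no coupling keeps a
frequency-dependent tree phase-cohesive for more than $e^{C/\tau}$ steps on
average. Couplings of order $1/\tau$ or larger give at most polynomial lifetimes.
With Gaussian noise, the undirected network reaches $e^{\Theta(1/\tau^2)}$. For
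identical oscillators with positive mean frequency and finite exponential moments,
we found the best exponent and a coupling that attains it, asymptotically in the
maximum degree and uniformly over trees.

The sharp statements take the limit $\tau\to0$ first, with the tree fixed. They
do not give the exact exponent at small degree. For non-identical oscillators at
weak coupling, the factor $r_+/r_-$ between the bounds in \eqref{eq:curve} also
remains open.

\end{document}
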